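# Optimal Hellinger Rates for Sparse and Low-Rank Matrix Decomposition under General Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-response regression, the parameter matrix is often modeled as a sparse matrix plus a low-rank matrix. Yan, Ye and Shen (2015) bounded the Hellinger error in this model for bounded parameters and a smooth error density. Their bound carries two logarithmic factors, one in the sample size and one in a Lipschitz constant. We remove the first factor and the boundedness restrictions, and replace smoothness by a weaker condition described by one index κ of the error density. For a p × k matrix with s₁ sparse entries and a low-rank part of rank s₂, the squared Hellinger error is at most a constant times [{(p+k)s₂+s₁} log κ + s₁ log(epk/s₁)]/n, under every design. Every log-concave density has κ = 2, whatever its dimension, smoothness or dependence structure. The estimator adapts to (s₁, s₂) and satisfies an oracle inequality under misspecification and contamination. A lower bound shows that each term is necessary, including log κ.

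**Keywords:** Hellinger distance, log-concave errors, matrix decomposition, minimax rate, oracle inequality

## 1. Introduction

When several responses are regressed on common predictors, the coefficients form a matrix, and a large matrix can be estimated well only if it has structure. A low-rank component represents factors shared by the responses, and a sparse component represents isolated effects. The attainable accuracy also depends on the error distribution, since an irregular density may reveal much more than a normal density with the same variance. The Hellinger distance measures accuracy on the scale appropriate to each distribution.

We study the model

$$z_i=\Theta^\top a_i+\epsilon_i,\qquad E\epsilon_i=0,\quad \mathrm{Cov}(\epsilon_i)\preceq\sigma^2\boldsymbol I,\qquad i=1,\dots,n, \tag{1}$$

where $\Theta$ is $p\times k$ and the errors are independent with a known density $g$ on $\mathbb R^k$. The design $A=(a_1,\dots,a_n)^\top$ is any deterministic matrix, and $q\le\min(n,p)$ is its rank. The true parameter is $\Theta^0=\Theta_1+\Theta_2$, where $\Theta_1$ has $s_1$ nonzero entries and $\Theta_2$ has rank $s_2$. For two probability laws let $H(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. The loss is the squared Hellinger distance per observation,

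$$h^2(\Theta,\Theta')=\frac1n\sum_{i=1}^nH\big((\Theta-\Theta')^\top a_i\big),\qquad H(v)=H\big(g,g(\cdot-v)\big).$$

Yan, Ye and Shen (2015), hereafter YYS, require the entries of $\Theta_1$ and the factors of $\Theta_2$ to be bounded by constants. Their Assumption A requires the square root of the density to be Lipschitz in $\Theta$, in an integrated sense, with constant $M$. Their main result, Theorem 6, gives $P(h\ge\varepsilon)\le5\exp(-c_1n\varepsilon^2)$ for a constrained likelihood estimator whenever

$$\varepsilon^2\ge\frac{C_{p,k}^2}{n}\log\frac{\sqrt n}{C_{p,k}},\qquad C_{p,k}^2\asymp\{(p+k)s_2+s_1\}\log(cM)+s_1\log\frac{e(p+k-r)r}{s_1}. \tag{2}$$

Here $r$ is the rank of $\Theta^0$, the constant $c$ depends on the parameter bounds, and the estimator is tuned with the true $(s_1,s_2)$.

Most other work on this decomposition concerns quadratic loss. Agarwal et al. (2012) assume a spikiness bound, and Chai and Fan (2024) assume incoherence, both together with restricted strong convexity. Without such restrictions, the set of decomposable matrices need not be closed (Tanner et al., 2019). Depersin (2020) treats sparse and low-rank problems under weak moment conditions. These results do not exploit the fine structure of $g$. The covering bounds of Zhang and Kileel (2023) for polynomial images need no incoherence, but they contain a logarithm of the ambient dimension.

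For Hellinger loss, the estimators of Le Cam (1973) and Birgé (2006) require a finite metric dimension, which fails even for an unbounded location family. The closest general result is that of Baraud et al. (2017). Their ρ-estimators handle unbounded regression models with scalar unimodal errors through VC dimension, at the cost of a logarithmic factor. This route does not extend directly to vector errors, because translates of a convex body in $\mathbb R^3$ can have infinite VC dimension (Naszódi and Taschuk, 2010). For a scalar location, Compton and Valiant (2025) attain the two-point testing rate up to a logarithm for unimodal densities, and show that it is unattainable for general densities. Compton and Schramm (2026) obtain rates of this type for linear regression with scalar, symmetric, log-concave errors.

We prove the YYS tail bound for all

$$\varepsilon^2\ge\frac Cn\left[\{(q+k)s_2+s_1\}\log\kappa+s_1\log\frac{epk}{s_1}\right], \tag{3}$$

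where $C$ is an absolute constant and $\kappa$ is the index of the error distribution defined in Section 2.1. No bound on the parameters and no knowledge of $(s_1,s_2)$ is needed. Under the hypotheses of YYS, (3) removes the factor $\log(\sqrt n/C_{p,k})$ from (2). For log-concave errors it also removes $\log M$, and it holds when $M$ is infinite. We further show that (3) is sharp. To our knowledge, neither the bound for general multivariate log-concave errors nor the optimal dependence on $\kappa$ was previously available.

Our estimator differs from that of YYS, and Section 4 explains why least squares cannot attain (3). It is a theoretical construction with large constants, and we make no claim of computational efficiency.

Section 2 constructs the estimator, Section 3 states the error bounds, and Section 4 gives examples. The Appendix contains the proofs.

## 2. Proposed Method

A candidate matrix must pass two tests. The first uses only $\sigma$ and excludes candidates that are far from the truth in many rows. The second uses $g$ to resolve the remaining discrepancies. Throughout, $\|\cdot\|$ is the Euclidean norm and $g$ is a fixed, finite, Borel version of the density.

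### 2.1 Structure Decomposition

Let $b(v)=-\log\{1-H(v)\}\in[0,\infty]$ be the Bhattacharyya distance between $g$ and its translate by $v$. The following condition replaces Assumption A and is in force throughout.

**Assumption B** (Halving). For some $\kappa\ge2$,

$$b(\lambda v)\le b(v)/2\qquad\text{whenever }\|v\|\le\sigma\text{ and }0\le\lambda\le1/\kappa.$$

Thus shrinking a shift by a factor $\kappa$ at least halves the distance. Lemma 6 below shows that this follows from Assumption A, and also from log-concavity.

For $0\le s_1\le pk$ and $0\le s_2\le\min(p,k)$, let $\Lambda(s_1,s_2)$ consist of all sums $\Theta_1+\Theta_2$ with $\|\Theta_1\|_0\le s_1$ and $\mathrm{rank}(\Theta_2)\le s_2$. Define

$$D(s_1,s_2)=\{(q+k)s_2+s_1\}\log_2\kappa+\log\binom{pk}{s_1},\qquad D(\Theta)=\min_{(s_1,s_2):\,\Theta\in\Lambda(s_1,s_2)}D(s_1,s_2).$$

Like the effective degrees of freedom of YYS, $D(\Theta)$ measures the most economical decomposition. Let $V_T=\{A\Theta:D(\Theta)\le T\}$. The rows of $\mu\in\mathbb R^{n\times k}$ are denoted by $\mu_i$, and $P_\mu$ is the law of the data when $z_i=\mu_i+\epsilon_i$.

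**Lemma 1** *For $T\ge1$, the set $V_T$ is covered by at most $e^{3T}$ images of polynomial maps. Each map has degree at most two and has $m\le T/\log_2\kappa$ variables.*

### 2.2 Tests for a Candidate

Fix a level $T\ge1$, a candidate $\mu\in V_T$ and a set $I\subseteq\{1,\dots,n\}$. Both tests use only the observations indexed by $I$.

#### 2.2.1 Large discrepancies

Let $\psi(x)=1+x+x^2/2$. This function underlies the estimator of Catoni (2012), and pairwise comparisons based on it appear in Audibert and Catoni (2011). Put

$$W(\mu,\eta)=\prod_{i\in I}\frac{\psi\big(\langle z_i-\mu_i,\eta_i-\mu_i\rangle/(16\sigma^2)\big)}{1+\|\eta_i-\mu_i\|^2/(64\sigma^2)},\qquad \tau(v)=\frac{\|v\|^2}{64\sigma^2+\|v\|^2}.$$

The candidate passes **Test 1** if $\sup_{\eta\in V_T}W(\mu,\eta)\le e^{6T}$.

**Lemma 2** *Under $P_\mu$, the candidate $\mu$ fails Test 1 with probability at most $e^{-T}$. For any data, if $\mu$ and $\mu'$ both pass, then $\sum_{i\in I}\tau(\mu_i'-\mu_i)\le9T$.*

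#### 2.2.2 Small discrepancies

Since $H$ is bounded, shrinking a shift need not reduce it appreciably. We therefore build nets in a larger distance that does contract under scaling. Let $\nu$ be the probability measure whose density is the squared modulus of the unitary Fourier transform of $\sqrt g$. By Plancherel's identity,

$$H(v)=\int(1-\cos\langle\omega,v\rangle)\,d\nu(\omega).$$

Set $K=\kappa^6$ and $J(v)=\int\min(1,\langle\omega,v\rangle^2)\,d\nu(\omega)$. For $v\in\mathbb R^{n\times k}$ define

$$\Phi(v)=2\sum_{l\ge0}2^l\sum_{i\in I}J(K^{-l}v_i). \tag{4}$$

**Lemma 3** *(i) The function $\Phi$ is finite and even, and*

$$\sum_{i\in I}H(v_i)\le\Phi(v),\qquad\Phi(v+w)\le2\Phi(v)+2\Phi(w),\qquad\Phi(v/K)\le\Phi(v)/2.$$

*(ii) Let $v^1,\dots,v^N$ lie in the image of a polynomial map of degree at most two in $m$ variables. Let $R\ge1$ and $\rho>0$. If $\Phi(v^a/R)\le\rho/4$ for all $a$, and $\Phi(v^a-v^c)>\rho$ for all $a\ne c$, then $N\le(15R)^{3m}$.*

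Part (ii) involves neither the ambient dimension nor the sizes of the two components. Its proof adapts the rank argument for nearly orthogonal tensors (Alon, 2009). Zhang and Kileel (2025) count dimensions of polynomial spaces for a related purpose.

For $l=0,1,\dots$, put

$$u_l=4^{l+1},\qquad L_l=u_l^3,\qquad\rho_l=T\,8^{-u_l^2}.$$

Choose a maximal set $\mathcal N_l\subseteq V_T$ whose distinct points satisfy $\Phi(\eta-\eta')>\rho_l$. For each $\mu\in V_T$, fix $\mu^l\in\mathcal N_l$ with $\Phi(\mu-\mu^l)\le\rho_l$. These choices do not depend on the data. Define

$$j(v)=\min\{j\in\{0,1,\dots\}:\Phi(K^{-j}v)\le T\},\qquad\ell_i(\eta,\mu)=\frac12\log\frac{g(z_i-\eta_i)}{g(z_i-\mu_i)}.$$

The candidate passes **Test 2** if $g(z_i-\mu_i)>0$ for all $i\in I$ and, for every $l\ge0$ and $\eta\in\mathcal N_l$,

$$\sum_{i\in I}\max\{\ell_i(\eta,\mu),-L_l\}+\frac15\sum_{i\in I}\min\{b(\eta_i-\mu_i),L_l\}\le82T\{j(\eta-\mu)+u_l^2\}, \tag{5}$$

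$$\sum_{i\in I}\max\big[-\log2,\ \min\{\ell_i(\mu,\mu^l),\,2L_l+\log2\}\big]\le6Tu_l^2. \tag{6}$$

Testing against a net follows Le Cam (1973) and Birgé (2006), and truncating log-likelihood ratios from below follows Wong and Shen (1995).

**Lemma 4** *Under $P_\mu$, the candidate $\mu$ fails Test 2 with probability at most $e^{-T}$. For any data, if $\mu$ and $\mu'$ both pass and $\|\mu_i'-\mu_i\|\le\sigma/2$ for all $i\in I$, then $\sum_{i\in I}H(\mu_i'-\mu_i)\le CT$, where $C$ is an absolute constant.*

### 2.3 Estimation

Test 1 leaves a few rows on which two candidates may be far apart, and Lemma 4 requires that $I$ avoid them. These rows are unknown, so we run the tests on all subsets. The resulting argument resembles the random sampling method of Clarkson and Shor (1989).

Let $\pi$ be the uniform distribution on subsets of $\{1,\dots,n\}$. For $t\ge1$, put $T_1=200t$ and $T_2=10^5T_1$. A matrix $\Theta$ is *accepted at level $t$* if $D(\Theta)\le t$ and there is a set $S$ of at most $14t$ rows such that

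$$\pi\{I:\ I\cap S=\emptyset,\ A\Theta\text{ fails Test }\alpha\text{ on }I\text{ at level }T_\alpha\}\le e^{-T_\alpha/4},\qquad\alpha=1,2. \tag{7}$$

We allow a more general sampling scheme than (1). The rows are drawn independently from arbitrary laws $Q_1,\dots,Q_n$, and then at most $n_o$ of them are replaced arbitrarily. Write

$$h^2(Q,\Theta)=\frac1n\sum_{i=1}^nH\big(Q_i,g(\cdot-\Theta^\top a_i)\big).$$

**Lemma 5** *(i) If $t\ge\max\{1,D(\Theta),nh^2(Q,\Theta),n_o\}$, then $\Theta$ is accepted at level $t$ with probability at least $1-3e^{-t}$.*

*(ii) There is an absolute constant $c_0\ge1$ such that, for any data, two matrices accepted at level $t$ satisfy $nh^2(\Theta,\Theta')\le c_0t$.*

The level is selected by the method of Lepski (1991).

**Algorithm 1**

**Step 1.** (Candidates) Enumerate a countable set $\Lambda^\circ$ that contains a dense subset of each $\Lambda(s_1,s_2)$.

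**Step 2.** (Testing) For each $t\in\{1,2,4,\dots\}$, let $\hat\Theta^{(t)}$ be the first element of $\Lambda^\circ$ accepted at level $t$. If there is none, let $\hat\Theta^{(t)}=0$.

**Step 3.** (Selection) Let $\hat t$ be the smallest level $t$ such that $nh^2(\hat\Theta^{(t)},\hat\Theta^{(t')})\le4c_0t'$ for every level $t'\ge t$. Return $\hat\Theta=\hat\Theta^{(\hat t)}$.

Every level $t\ge n$ meets the condition in Step 3, so $\hat t$ exists.

## 3. Theory

We first give the oracle inequality. We then evaluate $\kappa$, compare the result with (2), and show that it is sharp.

**Theorem 1** *There are absolute constants $c_1,c_2>0$ such that the following holds under Assumption B, for every design. In the sampling scheme of Section 2.3, for every $\Theta\in\mathbb R^{p\times k}$ and $x\ge0$, with probability at least $1-5e^{-x}$,*

$$h^2(Q,\hat\Theta)+\frac{D(\hat\Theta)}n\le c_2\left\{h^2(Q,\Theta)+\frac{D(\Theta)+n_o+x}{n}\right\}. \tag{8}$$

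*In particular, under model (1) with any true parameter $\Theta^0$,*

$$P\big(h(\hat\Theta,\Theta^0)\ge\varepsilon\big)\le5\exp(-c_1n\varepsilon^2)\qquad\text{whenever }\varepsilon^2\ge2c_2D(\Theta^0)/n, \tag{9}$$

*and $Eh^2(\hat\Theta,\Theta^0)\le c_2\{D(\Theta^0)+5\}/n$.*

By (8), the estimate is also economical: it has a decomposition whose complexity obeys the same bound.

**Lemma 6** *Assumption B holds in each of the following cases.*

*(i) The density $g$ is log-concave. One may take $\kappa=2$.*

*(ii) $H(v)\le\mathcal I\|v\|^2/8$ for all $v$. One may take $\kappa=\frac52\sigma\sqrt{\mathcal I}$. This applies when $\sqrt g$ has a weak gradient in $L_2$ and $\mathcal I$ is the largest eigenvalue of the Fisher information.*

*(iii) Assumption A of YYS holds and $\|A\|_\infty=\max_i\|a_i\|_1>0$. One may take $\kappa=5\bar M$, where $\bar M=\sigma M/\|A\|_\infty$. Moreover, $\bar M\ge\sqrt k/2$.*

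**Corollary 1** *Under Assumption A with $A\neq0$, take $\kappa=5\bar M$. If $\Theta^0\in\Lambda(s_1,s_2)$ has rank $r\ge1$, then (9) holds and*

$$D(\Theta^0)\le4\{(p+k)s_2+s_1\}\log(5\bar M)+s_1\log\frac{e(p+k-r)r}{s_1}.$$

When $\|A\|_\infty/\sigma$ is bounded away from zero, the right side is $O(C_{p,k}^2)$. Hence the factor $\log(\sqrt n/C_{p,k})$ in (2) is unnecessary. Lemma 6(iii) also shows that the factor $\log M$ then grows at least like $\log k$, even for normal errors. The next result has no such factor.

**Corollary 2** *Let $g$ be any centered log-concave density on $\mathbb R^k$, and take $\kappa=2$. For every design and every $\Theta^0\in\Lambda(s_1,s_2)$, with probability at least $1-5e^{-x}$,*

$$h^2(\hat\Theta,\Theta^0)\le\frac{c_2}n\left\{(q+k)s_2+s_1+\log\binom{pk}{s_1}+x\right\}.$$

The choices $(\|\Theta^0\|_0,0)$ and $(0,\mathrm{rank}\,\Theta^0)$ are both allowed. Up to a constant, the estimator therefore also meets the bounds for sparseness alone and for low rank alone.

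**Theorem 2** *There is an absolute constant $c_3>0$ with the following property. Fix $p,k,s_1,s_2$ and $\kappa\ge2$. For every sufficiently large $n$, there are a design of rank $p$ and a smooth positive density $g$ satisfying Assumption B with this $\kappa$, such that*

$$\inf_{\tilde\Theta}\ \sup_{\Theta^0\in\Lambda(s_1,s_2)}Eh^2(\tilde\Theta,\Theta^0)\ge c_3\frac{D(s_1,s_2)}n.$$

*The infimum is over all estimators, which may use $g$ and $(s_1,s_2)$. For $\kappa=2$, the density can be taken to be normal.*

The density in Theorem 2 may depend on $n$. The theorem shows that (3) is the best bound valid for all designs and all densities with a given index. A particular design or density may permit a smaller risk.

## 4. Examples

### 4.1 Uniform Errors

If $g$ is uniform on $[-1/2,1/2]^k$, then

$$H(v)=1-\prod_j(1-|v_j|)_+\ge\tfrac12\min(1,\|v\|_1).$$

Assumption A fails for every nonzero design. Corollary 2 gives

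$$E\sum_{i=1}^n\min\big\{1,\|(\hat\Theta-\Theta^0)^\top a_i\|_1\big\}\le C\{(q+k)s_2+s_1\log(epk/s_1)+1\}.$$

The prediction errors enter without being squared. Corollary 2 applies equally to the uniform distribution on any centered convex body.

### 4.2 Heavy-Tailed Errors

Suppose the error coordinates are independent Student variables with $d\ge3$ degrees of freedom. Then $\sigma^2\mathcal I=d(d+1)/\{(d-2)(d+3)\}\le2$. Lemma 6(ii) allows $\kappa=4$ for all $k$, so the bound has the same order as for normal errors.

### 4.3 Least Squares

The proof of YYS uses a likelihood-ratio inequality, and their least squares criterion is the likelihood criterion when the errors are normal. For other errors, least squares need not satisfy (3). Take $p=k=1$ and $a_i=1$, so that it returns the sample mean. With uniform errors, $Eh^2$ has order $n^{-1/2}$. With variance $\sigma^2$ and finite Fisher information $\mathcal I$, the quantity $nEh^2$ tends to $\sigma^2\mathcal I/8$. The bound of Theorem 1 is logarithmic in this product.

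## Appendix

Below, $C$ denotes an absolute constant that may change from line to line. The function $\sqrt H$ is even, subadditive and continuous, and $H\le\min(1,b)$. We also use

$$H(v)\ge\frac{\|v\|^2}{8\sigma^2+2\|v\|^2}. \tag{10}$$

To prove this for $v\neq0$, put $g_v=g(\cdot-v)$ and $f(x)=\langle x-v/2,v\rangle/\|v\|$. Then $\int f(g_v-g)=\|v\|$, and the Cauchy–Schwarz inequality gives

$$\|v\|^2\le2H(v)\int f^2(\sqrt g+\sqrt{g_v})^2\le8H(v)(\sigma^2+\|v\|^2/4).$$

**Proof of Lemma 1:** At most $(T+1)^2\le e^{2T}$ pairs satisfy $D(s_1,s_2)\le T$. For each there are at most $e^T$ supports of size $s_1$. Let the columns of $U\in\mathbb R^{n\times q}$ span the column space of $A$. For a fixed support, $A\Theta=A\Theta_1+UXY$, with $X$ of size $q\times s_2$ and $Y$ of size $s_2\times k$. This is a polynomial of degree at most two in $m=(q+k)s_2+s_1\le T/\log_2\kappa$ variables. ∎

**Proof of Lemma 2:** Let $F$ be one of the maps in Lemma 1. For $y\in\mathbb R^m$, put

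$$x_i(y)=\frac{\langle\epsilon_i,F_i(y)-\mu_i\rangle}{16\sigma^2},\qquad\gamma_d(y)=\sum_{G\subseteq I,\ |G|=d}\ \prod_{i\in G}x_i(y).$$

The polynomial $\gamma_d$ has degree at most $2d$ in $y$. It therefore has at most $\binom{m+2d}{m}\le2^m4^d$ coefficients, each a square-integrable random variable. Let $X_d$ be the sum of squares of an orthonormal basis of their span in $L_2$. Then $EX_d\le2^m4^d$. By the Cauchy–Schwarz inequality, almost surely,

$$\gamma_d(y)^2\le X_d\,E\gamma_d(y)^2\qquad\text{for all }y.$$

Products over distinct sets $G$ are orthogonal, since the errors are independent and centered. Hence

$$\sum_d4^dE\gamma_d(y)^2=\prod_{i\in I}\{1+4Ex_i(y)^2\}\le\prod_{i\in I}\left\{1+\frac{\|F_i(y)-\mu_i\|^2}{64\sigma^2}\right\}.$$

With $\zeta=(1+\sqrt{-1})/2$ we have $\psi(x)=|1+\zeta x|^2$ and $|\zeta|^2=1/2$. Therefore

$$\prod_{i\in I}\psi(x_i(y))=\Big|\sum_d\zeta^d\gamma_d(y)\Big|^2\le\Big(\sum_d8^{-d}X_d\Big)\Big(\sum_d4^dE\gamma_d(y)^2\Big).$$

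It follows that $E\sup_yW(\mu,F(y))\le2^{m+1}$. Summing over the maps gives $E\sup_{\eta\in V_T}W(\mu,\eta)\le e^{3T}2^{T+1}\le e^{5T}$. Markov's inequality proves the first claim.

For the second, let $v=\mu'-\mu$. In row $i$, the arguments $x,x'$ of $\psi$ in $W(\mu,\mu')$ and $W(\mu',\mu)$ sum to $a=\|v_i\|^2/(16\sigma^2)$. Since $\zeta^2$ is purely imaginary, the real part of $(1+\zeta x)(1+\zeta x')$ is $1+a/2$. Thus $\psi(x)\psi(x')\ge(1+a/2)^2$. Also $(1+a/2)/(1+a/4)=1+\tau(v_i)\ge2^{\tau(v_i)}$. Consequently,

$$e^{12T}\ge W(\mu,\mu')W(\mu',\mu)\ge4^{\sum_{i\in I}\tau(v_i)},$$

and $12/\log4<9$. ∎

**Proof of Lemma 3:** (i) The elementary inequalities $1-\cos x\le2\min(1,x^2)$ and $1-(\sin x)/x\ge\min(1,x^2)/7$ give

$$H(v)\le2J(v),\qquad J(v)\le7\int_0^1H(\lambda v)\,d\lambda.$$

Applying Assumption B $6l$ times, we obtain

$$J(K^{-l}v)\le7\cdot64^{-l}\min\{b(v),64^l\}\qquad(\|v\|\le\sigma,\ l\ge1). \tag{11}$$

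For any $v$, continuity of $H$ gives an $l_0$ with $\|K^{-l_0}v\|\le\sigma$ and $b(K^{-l_0}v)<\infty$. So (11) shows that (4) converges. The three stated inequalities follow from $H\le2J$, from $J(v+w)\le2J(v)+2J(w)$, and from shifting the index in (4).

(ii) The case $m=0$ is trivial, so let $m\ge1$. Cutting the series (4) at a large enough $l$ preserves the hypotheses, because the finitely many lower bounds are strict. The resulting function has the form $\int\min\{1,\xi(v)^2\}\,d\varpi(\xi)$, where $\varpi$ is a finite measure on linear functionals. Put $d=m\lceil64R^3\rceil$. Multiplying $\varpi$ and $\rho$ by a common factor, we may assume that $\rho=2d$.

Let $\xi_1,\dots,\xi_{n'}$ be the points of a Poisson process with intensity $\varpi$, and set $y_a(\xi)=\xi(v^a)/R$. Define unit vectors $U_a$, indexed by the subsets $G$ of $\{1,\dots,n'\}$, by

$$U_a(G)=\frac{\prod_{j\in G}y_a(\xi_j)}{\prod_{j=1}^{n'}\{1+y_a(\xi_j)^2\}^{1/2}}.$$

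The numbers $U_a(G)^2$ form the law of a random set that contains each $j$ independently, with probability $y_a(\xi_j)^2/\{1+y_a(\xi_j)^2\}$. By Markov's inequality,

$$E\sum_{|G|>d}U_a(G)^2\le\frac1d\int\min(1,y_a^2)\,d\varpi\le\frac12.$$

Set the coordinates of $U_a$ with $|G|>d$ to zero. Given the process, the resulting vectors are scalar multiples of values of a single vector polynomial, of degree at most $2d$ in $m$ variables. Their span thus has dimension at most

$$r_0=\binom{m+2d}m\le(357R^3)^m.$$

If $\Pi$ is the orthogonal projection onto this span, then $E\|\Pi U_a\|^2\ge1/2$. The Cauchy–Schwarz inequality for the trace inner product gives

$$\sum_a\|\Pi U_a\|^2=\Big\langle\Pi,\sum_aU_aU_a^\top\Big\rangle\le\sqrt{r_0}\,\Big(\sum_{a,c}\langle U_a,U_c\rangle^2\Big)^{1/2}. \tag{12}$$

For $a\ne c$, put $\chi=(y_a-y_c)^2/\{(1+y_a^2)(1+y_c^2)\}$. Then $\langle U_a,U_c\rangle^2=\prod_j\{1-\chi(\xi_j)\}$, whose expectation is $\exp(-\int\chi\,d\varpi)$. The set where $|y_a|>1$ or $|y_c|>1$ has $\varpi$-measure at most $\rho/2$. Outside it, $\chi\ge\xi(v^a-v^c)^2/(4R^2)$. Hence

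$$\int\chi\,d\varpi\ge\frac{\rho-\rho/2}{4R^2}\ge16mR\ge\log(8r_0).$$

Taking expectations in (12) and using Jensen's inequality yields $N^2/4\le r_0N+N^2/8$. Therefore $N\le8r_0\le(15R)^{3m}$. ∎

**Proof of Lemma 4:** All sums over $i$ run over $I$. When $l$ is fixed, we write $u=u_l$ and $L=L_l$.

*Counting net points.* If $j(\eta-\mu)\le j$ and $R=K^{j+3u^2+2}$, then $\Phi((\eta-\mu)/R)\le\rho_l/4$. By Lemmas 1 and 3, the logarithm of the number of such $\eta\in\mathcal N_l$ is at most

$$3T+3T\log15+18T(j+3u^2+2)\log2\le40T(j+u^2), \tag{13}$$

where we used $u^2\ge16$. In particular, each net is countable, so the test is measurable.

*Probability of (5).* Let $x=\exp\ell_i(\eta,\mu)$ and $b=b(\eta_i-\mu_i)$, so that $Ex=e^{-b}$. We claim that

$$E\max(\sqrt x,e^{-L/2})\le\exp\{-\min(b,L)/10\}.$$

If $b\le4$, bound the maximum by $(1+x)/2$ and use $1-e^{-b}\ge b/5$. If $b>4$, the expectation is at most $e^{-b/2}+e^{-L/2}$, which suffices because $\min(b,L)\ge4$.

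Thus the exponential of half the left side of (5) has mean at most one. For a given $\eta$, (5) fails with probability at most $\exp[-41T\{j(\eta-\mu)+u^2\}]$. By (13), the total failure probability is at most

$$\sum_{l,j\ge0}e^{-T(j+u_l^2)}\le e^{-T}/2.$$

*Probability of (6).* Let $y=\exp\ell_i(\mu^l,\mu)$ and $H_i=H(\mu_i^l-\mu_i)$. Then $E(1-y)=H_i$ and $E(1-y)^2\le2H_i$. Let $Y_i$ be the $i$th summand in (6), and put $\Gamma=(2e^{2L})^{1/u}\le2e^{2u^2}$. We have

$$e^{Y_i/u}\le1+(1-y)/u+4\Gamma(1-y)^2.$$

Indeed, the left side is at most $\Gamma$ when $y<1/2$, and at most $1$ when $y>2$. Between these values it equals $y^{-1/u}\le1+(1/y-1)/u$, and $1/y-1=(1-y)+(1-y)^2/y$.

It follows that

$$E\exp\Big(\sum_iY_i/u\Big)\le\exp\Big(9\Gamma\sum_iH_i\Big)\le\exp(9\Gamma\rho_l)\le e^{18T}.$$

So (6) fails for some $l$ with probability at most $\sum_le^{18T-6Tu_l}\le e^{-T}/2$. The positivity requirement holds almost surely, which proves the first claim.

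*Two passing candidates.* Let $v=\mu'-\mu$ and $j=j(v)$. Fix $l$, and write $\eta=\mu^l$, $\eta'=(\mu')^l$ and $w=\eta'-\mu'$. In row $i$, consider

$$\ell_i(\eta',\mu),\qquad\ell_i(\eta,\mu'),\qquad\ell_i(\mu,\eta),\qquad\ell_i(\mu',\eta').$$

Truncate the first two as in (5) and the last two as in (6). The sum of the truncated terms is nonnegative. If neither of the last two exceeds $2L+\log2$, then all four are finite, they sum to zero, and truncation can only increase them. Otherwise the truncated sum is at least $-2L+(2L+\log2)-\log2=0$.

By Lemma 3(i), both $j(\eta'-\mu)$ and $j(\eta-\mu')$ are at most $j+2$. Adding the four test inequalities therefore gives

$$\sum_i\min\{b(v_i+w_i),L_l\}\le CT(j+1)16^l. \tag{14}$$

*Bounding $j$.* Let $l\ge1$. If $\|w_i\|\le\sigma/2$, then (11) applies to $v_i+w_i$. If $\|w_i\|>\sigma/2$, then (10) gives $1\le34H(w_i)\le68J(w_i)$. Since $J\le1$ and $J(K^{-l}w_i)\le J(w_i)$, in both cases

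$$J(K^{-l}v_i)\le14\cdot64^{-l}\min\{b(v_i+w_i),L_l\}+68J(w_i).$$

By (14) and $\sum_iJ(w_i)\le\rho_l\le T4^{-l}$, we obtain $\sum_iJ(K^{-l}v_i)\le CT(j+1)4^{-l}$. Hence

$$\Phi(v/K)=\sum_{l\ge1}2^l\sum_iJ(K^{-l}v_i)\le CT(j+1).$$

If $j\ge2$, its minimality implies

$$T<\Phi(K^{-(j-1)}v)\le2^{2-j}\,CT(j+1).$$

Thus $j$ is bounded by an absolute constant. Finally, (14) with $l=0$ yields

$$\sum_iH(v_i)\le2\sum_iH(v_i+w_i)+2\rho_0\le CT.\qquad∎$$

**Proof of Lemma 5:** (i) Let $\mu=A\Theta$. Let $f_i$ and $g_i$ be densities of $Q_i$ and of the $i$th marginal of $P_\mu$ with respect to a common measure. Write $H_i$ for the squared Hellinger distance between these laws, so that $\sum_iH_i\le t$.

First consider the sample before replacement, and let $S_0=\{i:f_i(z_i)>4g_i(z_i)\}$. Where $f_i>4g_i$, we have $f_i\le4(\sqrt{f_i}-\sqrt{g_i})^2$. Hence $Q(i\in S_0)\le8H_i$ and $E2^{|S_0|}\le e^{8t}$. It follows that $Q(|S_0|>13t)\le e^{-t}$.

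Put $y_i=\sqrt{f_i(z_i)/g_i(z_i)}$. For $y\ge0$,

$$y^4\,1(y\le2)\le1+4(y-1)+11(y-1)^2,$$

so $E_\mu\{y_i^4\,1(y_i\le2)\}\le1+18H_i$. Fix $I$, and let $\mathcal F$ be the event that $\mu$ fails Test $\alpha$ on $I$ at level $T_\alpha$. By the Cauchy–Schwarz inequality and Lemma 2 or 4,

$$Q(\mathcal F,\ I\cap S_0=\emptyset)=E_\mu\Big[1_{\mathcal F}\prod_{i\in I}y_i^2\,1(y_i\le2)\Big]\le e^{-T_\alpha/2+9t}.$$

Average over $I$ and apply Markov's inequality. For each $\alpha$, (7) with $S=S_0$ fails with probability at most $e^{-T_\alpha/4+9t}\le e^{-t}$.

Now let $S$ be the union of $S_0$ and the set of replaced rows. A subset that avoids $S$ also avoids $S_0$ and contains only original observations. Thus, with probability at least $1-3e^{-t}$, we have $|S|\le14t$ and (7) holds for the observed data.

(ii) Let $S,S'$ witness the acceptance of $\Theta,\Theta'$, and put $v=A(\Theta'-\Theta)$. Fix $\alpha$, write $T=T_\alpha$, and let $S''$ be any set of at most $T/10$ rows. Since $|S\cup S'\cup S''|\le0.24T$ and $T\ge200$, a random $I$ avoids this union with probability at least $2^{-0.24T}\ge3e^{-T/4}$. By (7), with $\pi$-probability at least $e^{-T/4}$, the set $I$ avoids $S''$ and both candidates pass Test $\alpha$ on $I$.

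On the other hand, for $x_1,\dots,x_n\in[0,1]$ and $c>0$,

$$\pi\Big(\sum_{i\in I}x_i\le cT\Big)\le e^{cT}\prod_{i=1}^n\frac{1+e^{-x_i}}2\le\exp\Big(cT-\frac14\sum_{i=1}^nx_i\Big).$$

If the left side is at least $e^{-T/4}$, then $\sum_{i=1}^nx_i\le(4c+1)T$.

Apply these facts with $\alpha=1$, $S''=\emptyset$ and $x_i=\tau(v_i)$. Lemma 2 gives $\sum_{i=1}^n\tau(v_i)\le37T_1$. A row with $\|v_i\|>\sigma/2$ has $\tau(v_i)>1/257$, so there are at most $9509T_1\le T_2/10$ such rows.

Apply them again with $\alpha=2$, with $S''$ the set of those rows, and with $x_i=H(v_i)$. Lemma 4 gives $\sum_{i=1}^nH(v_i)\le CT_2\le c_0t$. ∎

**Proof of Theorem 1:** The claim is vacuous for $x<1$, so let $x\ge1$. By continuity, choose $\Theta'\in\Lambda^\circ$ with $D(\Theta')\le D(\Theta)$ and $nh^2(Q,\Theta')\le nh^2(Q,\Theta)+1$. Put

$$\Delta=nh^2(Q,\Theta)+D(\Theta)+n_o+x,$$

and let $t_0\in[\Delta,2\Delta)$ be a power of two. By Lemma 5(i), $\Theta'$ is accepted at all the levels $t_0,2t_0,4t_0,\dots$, except with probability at most

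$$3\sum_{j\ge0}e^{-2^jt_0}\le\frac{3e^{-t_0}}{1-e^{-1}}\le5e^{-x}.$$

When it is accepted at all these levels, Lemma 5(ii) gives $nh^2(\hat\Theta^{(t)},\Theta')\le c_0t$ for each of them. By the triangle inequality, $t_0$ meets the condition in Step 3. Hence $D(\hat\Theta)\le\hat t\le t_0$, and

$$h(Q,\hat\Theta)\le h(Q,\Theta')+h(\Theta',\hat\Theta^{(t_0)})+h(\hat\Theta^{(t_0)},\hat\Theta)\le4\sqrt{c_0t_0/n}.$$

This proves (8) with $c_2=34c_0$. For (9), take $\Theta=\Theta^0$, $n_o=0$ and $x=n\varepsilon^2/(3c_2)$. Integrating the tail bound in (8) gives the bound on the expectation. ∎

**Proof of Lemma 6:** (i) Marginals of log-concave functions are log-concave (Prékopa, 1973). Applied to $(x,v)\mapsto\sqrt{g(x)g(x-v)}$, this shows that $b$ is convex. Since $b(0)=0$, we have $b(\lambda v)\le\lambda b(v)$ for $0<\lambda\le1$.

(ii) Letting $v\to0$ in (10) gives $\sigma^2\mathcal I\ge1$, so $\kappa\ge2$. If $\|v\|\le\sigma$ and $0\le\lambda\le1/\kappa$, then $H(\lambda v)\le\|v\|^2/(50\sigma^2)\le1/50$. Hence

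$$b(\lambda v)\le2H(\lambda v)\le\frac{\|v\|^2}{25\sigma^2}\le\frac{H(v)}2\le\frac{b(v)}2,$$

where the third inequality uses (10). The statement about Fisher information follows from $2H(v)\le\int\langle v,\nabla\sqrt g\rangle^2$.

(iii) On the parameter space of YYS, Assumption A implies that, for each $i$,

$$2H\big((\Theta-\Theta')^\top a_i\big)\le M^2\|\Theta-\Theta'\|_{\max}^2.$$

That space contains $0$ and $\delta\,\mathrm{sign}(a_i)w^\top$ whenever $\max_j|w_j|\le1$ and $\delta>0$ is small. Choosing a row with $\|a_i\|_1=\|A\|_\infty$ gives

$$2H(\delta\|A\|_\infty w)\le M^2\delta^2.$$

Taking unit vectors $w$ proves the hypothesis of (ii) for small $v$, with $\mathcal I=4M^2/\|A\|_\infty^2$. Subadditivity of $\sqrt H$ extends it to all $v$. Taking $w=(1,\dots,1)^\top$, using (10) and letting $\delta\to0$ gives $\bar M^2\ge k/4$. ∎

**Proof of Corollaries 1 and 2:** Since $p\le(p+k-r)r$,

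$$\log\binom{pk}{s_1}\le s_1\log\frac{e(p+k-r)r}{s_1}+s_1\log k,$$

with terms containing the factor $s_1=0$ read as zero. Lemma 6(iii) gives $\log k\le2\log(5\bar M)$, and Corollary 1 follows. Corollary 2 follows from Theorem 1 and Lemma 6(i), because a log-concave density has a finite covariance matrix. ∎

**Proof of Theorem 2:** Assume $s_1+s_2>0$, as otherwise there is nothing to prove. Let $N=\lfloor n/p\rfloor$. The design has rows $(i/N)e_j^\top$ for $1\le i\le N$ and $1\le j\le p$, where the $e_j$ are the coordinate vectors. Its remaining rows are zero. Limits below are taken as $n\to\infty$, with $p,k,s_1,s_2,\kappa$ fixed.

For integers $B\ge16$ and $d\ge1$, a Hamming ball of radius $d/4$ in $\{0,\dots,B-1\}^d$ has at most $2^dB^{d/4}\le B^{d/2}$ elements. A greedy construction therefore gives a code with at least $B^{d/2}$ words, any two of which differ in more than $d/4$ positions. Put $\beta^2=(\log B)/(16N)$.

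The class $\Lambda(s_1,s_2)$ contains all matrices supported on a suitable set $\mathcal E$ of size

$$d_0=\max\{s_1,s_2\max(p,k)\}\ge\{(p+k)s_2+s_1\}/3.$$

One takes either $s_1$ entries, or $s_2$ complete rows or columns. Let $\varphi$ be the standard normal density. We use three constructions, each with $g=f^{\otimes k}$.

(a) Take $f=\varphi$, $B=16$ and $d=d_0$. A word $(w_1,\dots,w_d)$ places the values $w_j\beta/B$ on $\mathcal E$ and zero elsewhere.

(b) If $s_1\ge1$ and $pk/s_1\ge16$, take $f=\varphi$, $B=\lfloor pk/s_1\rfloor$ and $d=s_1$. Form $d$ disjoint blocks of $B$ entries. Each letter selects one entry of its block, which receives the value $\beta$.

(c) If $\kappa\ge288$, take $B=\lfloor\kappa/18\rfloor$ and $d=d_0$, and assign values as in (a). With $\omega=2\pi B/\beta$, let

$$f(x)=\frac{\varphi(x)(1+\beta\cos\omega x)}{1+\beta e^{-\omega^2/2}}.$$

*Assumption B.* Cases (a) and (b) are covered by Lemma 6(i). In (c), $f$ is symmetric, is positive for large $n$, and has variance $\sigma^2\to1$. Since $|f'(x)/f(x)|\le|x|+2\pi B/(1-\beta)$, its Fisher information is at most $(7B)^2$ for large $n$. Lemma 6(ii) then gives Assumption B with index $18B\le\kappa$, and hence with index $\kappa$.

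*Separation.* Let $H_f$ be the squared Hellinger distance between $f$ and its translate. For $f=\varphi$, we have $H_f(v)=\{1+o(1)\}v^2/8$ uniformly in $|v|\le\beta$. In (c), uniformly in $|v|\le\beta$,

$$\sqrt{f(x-v)}=\sqrt{\varphi(x)}\,\Big\{1+\frac{vx}2+\frac\beta2\cos\omega(x-v)\Big\}+O(\beta^2)\quad\text{in }L_2.$$

Since $\omega\to\infty$, this gives

$$H_f(v)=\{v^2+\beta^2(1-\cos\omega v)\}/8+o(\beta^2).$$

Now $\sum_{i=1}^N(i/N)^2\ge N/3$, and $\sum_{i=1}^N\{1-\cos(2\pi ai/N)\}=N$ for every integer $a$ with $0<|a|<N$. In all three cases, each differing letter therefore contributes at least $cN\beta^2$ to the sum of $H_f$ over the entries of the data, where $c>0$ is absolute.

Within a row, $1-\prod_j(1-H_j)\ge\frac12\sum_jH_j$ when $\sum_jH_j\le1$, which holds for large $n$. Thus distinct codewords satisfy $nh^2\ge c'd\log B$, with $c'>0$ absolute.

*Information.* In (a) and (b), each data law has Kullback–Leibler divergence at most $dN\beta^2/2$ from $P_0$. In (c), replace the laws of the $dN$ data entries attached to $\mathcal E$ by $\varphi$ to obtain a common reference law. For $|v|\le\beta$,

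$$\mathrm{KL}\big(f(\cdot-v),\varphi\big)=\mathrm{KL}(f,\varphi)+v^2/2\le\chi^2(f,\varphi)+\beta^2/2\le2\beta^2.$$

In every case, the divergence from a common law is at most $2dN\beta^2=(d/8)\log B$. By Fano's inequality, any rule for identifying the codeword has average error probability at least

$$1-\frac{(d/8)\log B+\log2}{(d/2)\log B}\ge\frac14.$$

Rounding an estimator to the nearest codeword in $h$ shows that its maximal risk is at least $c'd\log B/(16n)$.

*Conclusion.* The term $\{(p+k)s_2+s_1\}\log_2\kappa$ is obtained, up to an absolute constant, from (a) when $\kappa<288$. Otherwise it is obtained from (c), where $\kappa\le B^3$. The term $\log\binom{pk}{s_1}$ is obtained from (b) when that case applies. When it does not, this term is at most $4s_1$ and is dominated by the first. Choosing the construction for the larger term completes the proof. ∎
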